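# Triple Happiness: The L-lag Bias Bound Is Also a Sharp Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The meeting time of an L-lag coupling yields a well-known curve that bounds the error of Markov chain Monte Carlo (MCMC) after $n$ steps from one initial distribution. We show that the same curve bounds the mixing coefficients of the *stationary* chain, for every lag and with no drift, contraction or reversibility condition. Geometric meeting times therefore force geometric ergodicity, and the area under the curve bounds the variance of every ergodic average of a bounded function. For a long enough lag $L$, this area is comparable to $\mathrm E[T]+\mathrm{Var}(T)/L$, where $T$ is the meeting time. The bounds are sharp up to universal constants. Indeed, for every law of $T$ with finite mean, every lag and every simulation budget, we determine to this accuracy the minimax mean squared error over all simulation-based estimators. Unbiased estimators with bounded variance and bounded expected cost exist exactly when that law has finite variance. For heavier polynomial tails, many short runs attain the optimal rate, whereas the average of one long run does not.

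## 1. If It Bounds the Bias, Might It Bound the Variance?

### 1.1 A Curve for the Burn-in – And Nothing Else?

Let $P$ be a Markov kernel on a standard Borel space, let $\pi_t=\pi_0P^t$, and write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. We study the standard L-lag coupling of Jacob, O'Leary and Atchadé (2020) and Biswas, Jacob and Vanetti (2019), which builds on Glynn and Rhee (2014). Our only assumptions are the following.

**(A)** The path $X_0,\dots,X_L$ is generated from $\pi_0$ and $P$, and $Y_0\sim\pi_0$ is independent of it. The pair $(X_{t+L},Y_t)$ then moves by a Markov kernel $\bar P$, where $\bar P((x,y),\cdot)$ has marginals $P(x,\cdot)$ and $P(y,\cdot)$ and keeps equal states equal.

**(B)** We have $\|\pi_t-\pi\|\to0$, and $T=\inf\{t\ge0:X_{t+L}=Y_t\}$ has finite mean.

The meeting time is often recorded as $\tau=T+L$. Put

$$q_n=\Pr(T>n),\qquad J_n=\Big\lceil \frac{(T-n)_+}{L}\Big\rceil,\qquad b_n=\mathrm E[J_n]=\sum_{j\ge0}q_{n+jL},\qquad \bar b_n=\min\{1,b_n\}.$$

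For bounded $h$, the estimator

$$H_t=h(X_t)+C_t,\qquad C_t=\sum_{j=1}^{J_t}\big[h(X_{t+jL})-h(Y_{t+(j-1)L})\big],\tag{1.1}$$

is unbiased for $\pi(h)$, and Biswas et al. (2019) deduce that

$$\|\pi_n-\pi\|\le \bar b_n .\tag{1.2}$$

Craiu and Meng (2022) use the differences $h(X_t)-h(Y_t)$ as control variates, with two gains: a more efficient estimator, and the bound

$$B_n=\sum_{j\ge1}\min\{\Pr(J_n\ge j),\Pr(J_n\le j)\}\le b_n .$$

Because $B_n$ involves the mean absolute deviation of $J_n$ about its median, they suggest in their Remark 4 that the dispersion of the meeting time matters alongside its average.

That role cannot be seen in $B_n$ once it is truncated at one. If $B_n<b_n$, take the largest $j\ge1$ with $\Pr(J_n\le j)<\Pr(J_n\ge j)$. The terms $j$ and $j+1$ of $B_n$ then add up to one. Hence $\min\{1,B_n\}=\bar b_n$ always. *What, then, does the dispersion of the meeting time measure?*

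A tempting answer is the Monte Carlo variance, the quantity Craiu and Meng set aside when choosing their control variates. But variance depends on the autocorrelations at equilibrium, and convergence from one starting distribution says nothing about those. To see this, take an arbitrarily slow chain and add a starting state $x_0$ with $P(x_0,\cdot)=\pi$. The left side of (1.2) vanishes for all $n\ge1$, while the chain is as slow as before. We will show that the right side of (1.2) cannot be fooled in this way.

### 1.2 Variance Bounds – At What Price?

Existing results use information beyond the law of $T$. Jacob et al. (2020) and Middleton et al. (2020) derive meeting-time tails from drift conditions. Douc, Jacob, Lee and Vats (2022) obtain a central limit theorem from moments of the meeting time of two chains started from $\pi\otimes\pi$. They also estimate the asymptotic variance of a given $h$ without bias, using additional coupled runs.

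The closest finite-sample results we know are those of Papp and Power (2026a). Building on Joulin and Ollivier (2010), they bound the variance of lagged estimators of Lipschitz functions under contraction from every pair of states. Papp and Power (2026b) give tuning rules that use only the meeting time. These rules control the correction $C_t$ and the cost, but not the autocorrelations of the ergodic average. Separately, Judd and Esposito (2026) show that estimating stationary mixing from one trajectory requires a sample size that grows with the effective size of the state space.

### 1.3 The Area Under the Curve – A Third Happiness?

Our results are expressed through the areas

$$V_M=\sum_{n=0}^{M-1}\bar b_n,\qquad V=\sum_{n\ge0}\bar b_n .$$

Section 2 shows that $b_n$ bounds the stationary $\beta$-mixing coefficient up to a factor of two. It also shows that, given the tail of $T$, the worst possible asymptotic variance of a $[0,1]$-valued function lies between $V/16$ and $2V$. Section 3 shows that the minimax mean squared error from $N$ simulated transitions is of order

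$$\varepsilon_N=\inf_{M\ge0}\Big\{\frac{V_M}{N}+\bar b_M^{\,2}\Big\},\tag{1.3}$$

and treats unbiased estimators as well. Section 4 works out two examples, and Section 5 lists what remains open.

## 2. What the Meeting Time Knows About Equilibrium

### 2.1 From One Start to Almost Every Start

The $\beta$-mixing coefficients of the stationary chain are

$$\beta_n=\int\|P^n(x,\cdot)-\pi\|\,\pi(dx).$$

The control variate $h(X_t)-h(Y_t)$ has mean zero for every bounded $h$, including functions that nobody can evaluate. We exploit this with a function that measures the memory of the chain:

$$D_n(x,y)=\|P^n(x,\cdot)-P^n(y,\cdot)\|,\qquad \psi_n(x)=\int D_n(x,y)\,\pi_0(dy).$$

The increments of $\psi_n$ are controlled by the chance that the chains are still apart $n$ steps *later*. This shifts the usual telescoping bound by $n$.

**Theorem 1.** *Under (A) and (B), for all $n,s\ge0$,*

$$\pi(\psi_n)\le b_n,\qquad \pi_s(\psi_n)\le b_n+b_{n+s},\tag{2.1}$$

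*and*

$$\beta_n\le 1-(1-\bar b_n)^2\le 2b_n.\tag{2.2}$$

*Proof.* Given $(X_{t+L},Y_t)$, the pair $(X_{t+L+n},Y_{t+n})$ is a coupling of $P^n(X_{t+L},\cdot)$ and $P^n(Y_t,\cdot)$, by (A). The coupling inequality gives

$$\mathrm E[D_n(X_{t+L},Y_t)]\le \Pr(X_{t+L+n}\ne Y_{t+n})=q_{t+n}.\tag{2.3}$$

The triangle inequality for $D_n$ gives $|\psi_n(x)-\psi_n(y)|\le D_n(x,y)$. Since $X_{t+L}\sim\pi_{t+L}$ and $Y_t\sim\pi_t$, it follows that $|\pi_{t+L}(\psi_n)-\pi_t(\psi_n)|\le q_{t+n}$. Summing over $t=s,s+L,\dots$ and using (B), we obtain

$$|\pi(\psi_n)-\pi_s(\psi_n)|\le b_{n+s}.\tag{2.4}$$

Because $X_L$ and $Y_0$ are independent, (2.3) at $t=0$ says that $\pi_L(\psi_n)\le q_n$. Thus $\pi(\psi_n)\le q_n+b_{n+L}=b_n$. A second use of (2.4) completes (2.1).

For (2.2), let $\ell_x\in[0,1]$ be a jointly measurable density of $P^n(x,\cdot)\wedge\pi_n$ with respect to $\pi_n$, and put $\bar\ell=\int\ell_x\,\pi(dx)$. By convexity, $\|P^n(x,\cdot)-\pi_n\|\le\psi_n(x)$, so $\pi_n(\bar\ell)\ge1-\bar b_n$. By (B), $\pi$ is invariant, so $\pi=\pi P^n\ge\bar\ell\,\pi_n$. Both $P^n(x,\cdot)$ and $\pi$ therefore dominate the measure $\ell_x\bar\ell\,\pi_n$. Averaging its mass over $x\sim\pi$ gives

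$$1-\beta_n\ge\pi_n(\bar\ell^{\,2})\ge\{\pi_n(\bar\ell)\}^2\ge(1-\bar b_n)^2.\qquad\square$$

*Remark 1.* In the limit $L\to\infty$, the first inequality in (2.1) becomes the ordinary coupling inequality. The point is that it holds for every finite lag, even if $X_L$ is far from equilibrium. Related telescoping is familiar for iterated random functions (Diaconis and Freedman, 1999), but here no common random map is required.

*Remark 2.* Both parts of (A) are needed. Without independence, $\pi_0=\pi$ and $Y_0=X_L$ give $T=0$ for any chain. Without the Markovian coupling, the example of Section 1.1 permits $Y_t=X_{t+L}$ for all $t\ge1$, so that $T\le1$.

A geometric tail for $T$ is usually verified through a drift condition, and so through geometric ergodicity. Theorem 1 shows that geometric ergodicity is in fact necessary.

**Corollary 1.** *Suppose that $\rho=\limsup_n q_n^{1/n}<1$ for one initial distribution and one lag.*

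*(i) For each $\eta\in(\rho,1)$ there is $A\in L^1(\pi)$ such that $\|P^n(x,\cdot)-\pi\|\le A(x)\eta^n$ for all $n$ and $\pi$-almost all $x$.*

*(ii) If $P$ is reversible, its norm on the mean-zero functions in $L^2(\pi)$ is at most $\rho$.*

*Proof.* We have $\limsup_n b_n^{1/n}=\rho$. For (i), take $A(x)=\sum_n\eta^{-n}\|P^n(x,\cdot)-\pi\|$, which is integrable by (2.2).

For (ii), we use a standard spectral argument (cf. Roberts and Tweedie, 2001). If $h$ is bounded and $\pi(h)=0$, its spectral measure satisfies

$$\int\lambda^{2n}\mu_h(d\lambda)=\pi(hP^{2n}h)\le2\|h\|_\infty^2\,\beta_{2n}.$$

By (2.2), $\mu_h$ is supported in $[-\rho,\rho]$. Hence $\|Ph\|_2\le\rho\|h\|_2$, and such functions $h$ are dense. $\square$

### 2.2 Turning the Area into a Variance Bound

From now on, $h$ takes values in $[0,1]$ unless stated otherwise. Write $\bar h_{k,M}=M^{-1}\sum_{t=k}^{k+M-1}h(X_t)$. Let $\gamma_n$ be the stationary lag-$n$ autocovariance of $h$, and let $\sigma^2(h)=\sum_{n\in\mathbb Z}\gamma_{|n|}$ be its asymptotic variance.

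**Theorem 2.** *Under (A) and (B), for every $k\ge0$ and $M\ge1$,*

$$\mathrm{Var}(\bar h_{k,M})\le \frac{4V_M}{M}.\tag{2.5}$$

*The area $V$ is finite if and only if $\mathrm{Var}(T)<\infty$, and in that case $\sigma^2(h)\le\sum_{n\in\mathbb Z}\bar b_{|n|}\le2V$. Moreover,*

$$\mathrm E[T]\le V\le3\,\mathrm E[T]+\frac{\mathrm{Var}(T)}{2L},\qquad\text{and}\qquad V\ge\frac{\mathrm{Var}(T)}{4L}\ \text{ if }L\ge \mathrm E[T].\tag{2.6}$$

*Proof.* By the Markov property,

$$\mathrm{Cov}\{h(X_s),h(X_{s+n})\}=\tfrac12\iint[h(x)-h(y)][P^nh(x)-P^nh(y)]\,\pi_s(dx)\pi_s(dy).$$

The integrand is at most $D_n(x,y)\le\psi_n(x)+\psi_n(y)$ in absolute value. By (2.1), the covariance is at most $\min\{1,\pi_s(\psi_n)\}\le2\bar b_n$ in absolute value. Summing over pairs of times proves (2.5). The same calculation under $\pi$ gives $|\gamma_n|\le\bar b_n$, and hence the bound on $\sigma^2(h)$.

For integers $u\ge0$, put $\Phi(u)=\sum_{i=1}^u\lceil i/L\rceil$, so that

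$$\frac{u^2}{2L}\le\Phi(u)\le u+\frac{u(u-1)}{2L}.$$

We have $\sum_{n\ge m}J_n=\Phi((T-m)_+)$, and $b_n$ decreases to zero. Therefore

$$V=\min_{m\ge0}\big\{m+\mathrm E[\Phi((T-m)_+)]\big\},\tag{2.7}$$

with the minimum attained at the first $m$ for which $b_m\le1$. This proves the finiteness criterion.

Let $\mu=\mathrm E[T]$ and $m=\lceil\mu-1/2\rceil$, so that $m\le2\mu$. If $u=(T-m)_+\ge1$, then $u(u-1)\le(u-1/2)^2\le(T-\mu)^2$. Since also $u\le T$, (2.7) gives the upper bound in (2.6). Next, $\bar b_n\ge q_n$ gives $V\ge\mu$. Finally, if $L\ge\mu$, then $b_n\le1+\mu/L\le2$, and so $V\ge\frac12\sum_nb_n\ge \mathrm E[T^2]/(4L)$. $\square$

*Remark 3.* Since $|C_t|\le J_t$, the whole time-averaged unbiased estimator now has a variance bound that involves only the meeting time:

$$\mathrm{sd}\Big(\frac1M\sum_{t=k}^{k+M-1}H_t\Big)\le2\sqrt{\frac{V_M}{M}}+\Big\{\mathrm E\Big(\frac1M\sum_{t=k}^{k+M-1}J_t\Big)^2\Big\}^{1/2}.$$

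This also covers the estimators of Craiu and Meng (2022). By (1.1), $H_t-H_{t+L}=h(X_t)-h(Y_t)$. Subtracting their control variates at times $t,t+L,\dots,t+mL$ thus turns $H_t$ into $H_{t+(m+1)L}$.

### 2.3 A Queue for Every Meeting Time

Fix $L$ and a law $F$ on $\{0,1,\dots\}$ with finite mean. Let $\mathcal C(F,L)$ be the class of triples $(\pi_0,P,\bar P)$ that satisfy (A) and (B) and whose meeting time is stochastically no larger than $F$. When discussing this class, we compute $q_n$, $b_n$, $V_M$ and $\varepsilon_N$ from $F$. By monotonicity, the upper bounds above then hold throughout the class.

To show that they are sharp, we use the discrete-time infinite-server queue, a classical source of long-range dependence (Cox, 1984). At each time $i\ge1$, a customer arrives with a service time $R_i\in\{0,1,\dots\}$ and a mark $U_i\in[-1,1]$. The pairs $(R_i,U_i)$ are independent and identically distributed, with $\mathrm E[R]<\infty$. Given $R=r$, the mark has density $(1+\theta_r\,\mathrm{sgn}\,u)/2$, where $|\theta_r|\le1/2$. The state lists the customers present, with their ages:

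$$X_t=\{(t-i,R_i,U_i):1\le i\le t,\ t-i<R_i\},\qquad X_0=\varnothing .$$

Put $g_a=\Pr(R>a)$. The stationary law $\pi$ is obtained by including arrivals at all times $i\le0$. Under $\pi$, the ages $a\ge0$ are occupied independently with probabilities $g_a$, and $\|\pi_t-\pi\|\le\sum_{a\ge t}g_a\to0$.

Let $\bar P$ feed the same arrival to both queues. Then $X_{t+L}$ and $Y_t$ differ only through the first $L$ customers of $X$, so

$$\Pr(T>t)\le\sum_{a=t}^{t+L-1}g_a,\qquad\text{and}\qquad T=R_1\ \text{ when }L=1.\tag{2.8}$$

For a general lag, we match the service times to $F$ as follows. With $f_r=F(\{r\})$, define

$$G(n)=\tfrac12\min\Big\{1,\sum_{r>n}f_r\max(1,r/L)\Big\},\qquad w_r=G(r-1)-G(r).$$

Let $\Pr(R=r)=w_r/r$ for $r\ge1$, with the remaining mass at zero. We call this the *matched queue*. It has three properties.

First, it is lightly loaded: $\sum_ag_a=\mathrm E[R]=G(0)\le1/2$.

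Second, it belongs to $\mathcal C(F,L)$ for every choice of $(\theta_r)$. Indeed, $w_r/r\le f_r/\min(r,L)$, so (2.8) gives

$$\Pr(T>t)\le\sum_{r>t}\frac{w_r}{r}\min(L,r-t)\le\sum_{r>t}f_r=q_t .$$

Third, $\lceil r/L\rceil\le2\max(1,r/L)$ implies $G(n)\ge\bar b_n/4$. Writing $S(u)=\sum_rw_r\min(r,u)$ for real $u\ge0$, we have for integers $M\ge0$

$$G(M)\ge\frac{\bar b_M}{4},\qquad S(M)=\sum_{n<M}G(n)\ge\frac{V_M}{4}.\tag{2.9}$$

**Theorem 3.** *Let $F$ have finite mean.*

*(i) For $L=1$, there is a member of $\mathcal C(F,1)$ with $T\sim F$ such that, for all $n$,*

$$\beta_n=1-\prod_{a\ge n}(1-q_a)^2\ \ge\ 1-e^{-2b_n}.$$

*(ii) For every $L$, if $V<\infty$, the supremum of $\sigma^2(h)$ over $\mathcal C(F,L)$ and over $h$ lies between $V/16$ and $2V$.*

*Proof.* For (i), take $R\sim F$ and put $\omega=\prod_{a\ge n}(1-q_a)$. For $x\sim\pi$, all customers of $x$ leave within $n$ steps with probability $\omega$. In that case, $P^n(x,\cdot)=\pi_n$. This is $\pi$ conditioned on having no customer of age $n$ or more, an event of probability $\omega$, so its distance from $\pi$ is $1-\omega$. Otherwise, $P^n(x,\cdot)$ is carried by states containing one specified mark, and so is singular with respect to $\pi$. Hence $\beta_n=\omega(1-\omega)+(1-\omega)=1-\omega^2$.

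For (ii), take the matched queue, and let $h$ indicate the empty state. Then $e_t=\mathrm E[h(X_t)]=\prod_{a<t}(1-g_a)\ge1/2$, and

$$\mathrm{Cov}\{h(X_s),h(X_{s+n})\}=e_s(e_n-e_{n+s})=e_s\sum_{a=n}^{n+s-1}e_ag_a\ge\frac14\sum_{a=n}^{n+s-1}g_a.\tag{2.10}$$

Letting $s\to\infty$ gives $\gamma_n\ge \mathrm E[(R-n)_+]/4$. Since $\sum_{n\in\mathbb Z}(R-|n|)_+=R^2$, we obtain $\sigma^2(h)\ge \mathrm E[R^2]/4=S(\infty)/4\ge V/16$. The upper bound is in Theorem 2. $\square$

Part (i) matches (2.2) to first order as $b_n\to0$, so the factor of two cannot be reduced. Part (ii) and (2.6) answer the question of Section 1.1. When $L\ge \mathrm E[T]$, the worst-case asymptotic variance is comparable to $\mathrm E[T]+\mathrm{Var}(T)/L$.

## 3. Optimal Estimation and Its Implementation

### 3.1 The Best That Any Estimator Can Do

Craiu and Meng (2022) propose looking past linear control variates for more efficient estimators. To cover all simulation-based possibilities at once, we allow any *procedure* of the following kind.

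A procedure is given the state space, $\pi_0$, $h$, $L$ and $F$. It may simulate one step of $P$ or $\bar P$ from any states it likes, adaptively and with extra randomization, and it has no other access to these kernels. It eventually stops and returns an estimate $\hat I$. It has *budget* $N$ if its expected number of simulated steps is at most $N$ throughout $\mathcal C(F,L)$. Define

$$\mathcal R_N=\inf_{\hat I}\ \sup_{\mathcal C(F,L),\,h}\mathrm E[\{\hat I-\pi(h)\}^2],$$

where the infimum is over procedures with budget $N$. Let $\mathcal U_N$ be the same infimum over procedures that are unbiased throughout the class.

**Theorem 4.** *For every law $F$ with finite mean, every lag $L$ and every integer $N\ge1$,*

$$\frac{\varepsilon_N}{3840}\le\mathcal R_N\le18\,\varepsilon_N,\tag{3.1}$$

*where $\varepsilon_N$ is given by (1.3). Furthermore,*

$$\mathcal U_N\ge\frac{V}{192\,N},\qquad\text{and}\qquad\limsup_{N\to\infty}N\,\mathcal U_N\le8V.\tag{3.2}$$

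*In particular, an unbiased procedure with finite budget and bounded variance over $\mathcal C(F,L)$ exists if and only if $F$ has finite variance.*

We have not optimized the constants. The next two subsections prove the theorem.

### 3.2 Two Algorithms That Attain the Bounds

**Algorithm 1 (independent runs).**

1. Choose $M\in\{0,\dots,\lfloor N/2\rfloor\}$ to minimize $16V_M/N+\bar b_M^{\,2}$.
2. If $M=0$, return $\pi_0(h)$. Otherwise, return the mean of $Q=\lfloor N/(2M)\rfloor$ independent copies of $\bar h_{M,M}$.

*Proof of the upper bound in (3.1).* The algorithm uses at most $N$ steps, and its bias is at most $\bar b_M$ by (1.2). For $M\ge1$ we have $Q\ge N/(4M)$, so its variance is at most $16V_M/N$ by (2.5). Its risk is thus at most the minimum in Step 1.

It remains to compare with values $M>N/2$ in (1.3). For these, $M'=\lfloor N/2\rfloor$ satisfies $\bar b_{M'}^{\,2}\le V_{M'+1}/(M'+1)\le2V_M/N$. The minimum in Step 1 is therefore at most $18V_M/N$. $\square$

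For unbiased estimation, we replicate the bias correction separately from the main run, as in two-level Monte Carlo (Giles, 2008). Let $\mu$ be the mean of $F$, and suppose that $N\ge2(L+\mu)$.

**Algorithm 2 (one run with many corrections).**

1. Set $M=\lfloor N/2\rfloor$, and compute $\bar h_{0,M}$ from one run.
2. Independently, run $Q=\lfloor N/\{2(L+\mu)\}\rfloor$ L-lag couplings until they meet. From each, compute $\bar C=M^{-1}\sum_{t<M}C_t$.
3. Return $\bar h_{0,M}$ plus the mean of the $Q$ values of $\bar C$.

*Proof of the upper bound in (3.2).* Each coupling takes $L+T$ steps, so the budget is respected. The output is unbiased by (1.1). Since $C_t=0$ for $t\ge T$, we have $|\bar C|\le J_0\min(1,T/M)$, which is an increasing function of $T$. Throughout the class, the variance is therefore at most

$$\frac{4V_M}{M}+\frac1Q\,\mathrm E_F\big[J_0^2\min(1,T/M)^2\big].$$

If $V<\infty$, then $\mathrm E_F[J_0^2]<\infty$, and the last expectation tends to zero by dominated convergence. Multiplying by $N$ proves the claim. $\square$

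### 3.3 Why Nothing Does Much Better

*Proof of the lower bounds.* We use the two-point method (Tsybakov, 2009, Chapter 2). The claims are trivial if $F$ is concentrated at zero, so assume that $G(0)>0$.

Fix $u>0$ and $0<\delta\le1/2$, and put $\theta_r=\delta\min(1,r/u)$ and $z=S(u)/u$. Consider the two matched queues with mark parameters $(\theta_r)$ and $(-\theta_r)$. Call their stationary laws $\pi^+$ and $\pi^-$. Let $h(x)=(1+\mathrm{sgn}\,U)/2$ if $x$ contains exactly one customer, whose mark is $U$, and let $h(x)=1/2$ otherwise.

At stationarity, the probability that exactly one customer is present and has service time $r$ is

$$\sum_{a<r}\frac{w_r}{r}\prod_{a'\ne a}(1-g_{a'})\ge\frac{w_r}{2}.$$

The two targets are therefore separated by

$$d=\pi^+(h)-\pi^-(h)\ge\frac12\sum_r\theta_rw_r=\frac{\delta z}{2}.\tag{3.3}$$

Each step of $P$ or $\bar P$ is a known function of its input and one fresh arrival, so we may reveal the arrivals to the procedure. The Kullback–Leibler divergence between the two laws of one arrival is

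$$\sum_r\frac{w_r}{r}\,\theta_r\log\frac{1+\theta_r}{1-\theta_r}\le3\sum_r\frac{w_r}{r}\,\theta_r^2\le\frac{3\delta^2z}{u},$$

where the last step uses $\theta_r/r\le\delta/u$. Let $p_+$ and $p_-$ be densities of the procedure's complete record, meaning its auxiliary randomness and all arrivals until it stops. The log-likelihood increments are bounded, so Wald's identity gives

$$\mathrm{KL}(p_+,p_-)\le\kappa:=3N\delta^2z/u.\tag{3.4}$$

*Arbitrary procedures.* The function $S$ is continuous, equals $G(0)u$ for $u\le1$, and never exceeds $u/2$. We can thus choose $u>0$ with $NS(u)=u^2$. Taking $\delta=1/2$ makes $\kappa=3/4$, and Pinsker's inequality gives $\int\min(p_+,p_-)\ge1/3$. The two squared errors of any estimate add up to at least $d^2/2$. Hence the larger of the two risks is at least $d^2/12\ge z^2/192$.

With $M=\lfloor u\rfloor$, (2.9) gives

$$z^2=\frac{S(u)}{N}\ge\frac{V_M}{4N},\qquad z\ge\sum_{r>M}w_r=G(M)\ge\frac{\bar b_M}{4}.$$

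Thus $\varepsilon_N\le20z^2$, which proves the lower bound in (3.1).

*Unbiased procedures.* We use a two-point form of the sequential information inequality (cf. Wolfowitz, 1947). Let $u=M$ be any positive integer. Let $v$ be the supremum of the variance over the class, which we may assume is finite, and let $c$ be the midpoint of the two targets. By the Cauchy–Schwarz inequality,

$$d^2=\Big\{\int(\hat I-c)(p_+-p_-)\Big\}^2\le\int(\sqrt{p_+}-\sqrt{p_-})^2\cdot2\int(\hat I-c)^2(p_++p_-)\le\kappa\,(4v+d^2).$$

Here we used $\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+,p_-)$. For $\delta$ small enough that $\kappa<1$, (3.3) and (3.4) yield

$$v\ge(1-\kappa)\frac{d^2}{4\kappa}\ge(1-\kappa)\frac{S(M)}{48N}\ge(1-\kappa)\frac{V_M}{192N}.$$

Letting $\delta\to0$ and then $M\to\infty$ completes the proof of Theorem 4. $\square$

### 3.4 Estimating the Area

The meeting times $T^{(1)},\dots,T^{(Q)}$ already simulated for (1.2) also estimate $V$. Replacing the expectation in (2.7) by a sample mean gives the area under the usual empirical curve, truncated at one. Being a minimum of averages, it has expectation at most $V$.

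The leave-one-out device of Craiu and Meng (2022) gives an estimate that errs on the other side. Let $m^{(i)}$ minimize the empirical version of (2.7) with $T^{(i)}$ omitted. By independence and (2.7),

$$\hat V=\frac1Q\sum_{i=1}^Q\Big\{m^{(i)}+\Phi\big((T^{(i)}-m^{(i)})_+\big)\Big\}$$

has expectation at least $V$. Neither estimate is a confidence bound. Like estimates of $b_n$, both can miss rare long meeting times, a problem studied by Papp and Power (2026b).

## 4. Two Illustrations

### 4.1 Geometric Meeting Times: Reversibility Saves a Logarithm

In the geometric example of Craiu and Meng (2022), $q_n=(1-p)^{n+1}$, so that

$$b_n=\frac{(1-p)^{n+1}}{1-(1-p)^L}.$$

Inequality (1.2) gives geometric convergence from $\pi_0$, and Corollary 1 extends it to $\pi$-almost every start. As $p\to0$, the area $V$ is of order $1/p$ when $L\ge1/p$, and is asymptotic to $p^{-1}\log(1/p)$ when $L=1$. By Theorem 3, some chains in the class really do have this extra logarithm in their asymptotic variance.

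Reversible chains do not. For them, Corollary 1(ii) gives, at any lag,

$$\sigma^2(h)\le\frac{2-p}{p}\,\mathrm{Var}_\pi(h)\qquad\text{for all }h\in L^2(\pi).$$

This bound is attained. Take a discrete $\pi$ with $\sum_x\pi(x)^2=p$, let $\pi_0=\pi$ and $P(x,\cdot)=(1-p)\delta_x+p\pi$, and refresh both chains at the same times to the same values. Then $q_n=(1-p)^{n+1}$ and $\gamma_n=(1-p)^n\mathrm{Var}_\pi(h)$.

### 4.2 Polynomial Meeting Times: Many Short Runs Win

Fix $L$, and suppose that $q_n\asymp n^{-\alpha}$ with $\alpha>1$. Then $b_n\asymp n^{1-\alpha}$, and Theorem 4 gives the following.

| Tail index | Order of $\mathcal R_N$ | Unbiased estimation with bounded variance |
|---|---|---|
| $\alpha>2$ | $N^{-1}$ | possible |
| $\alpha=2$ | $N^{-1}\log N$ | impossible |
| $1<\alpha<2$ | $N^{-2(\alpha-1)/\alpha}$ | impossible |

In the last case, Algorithm 1 uses runs of length of order $N^{1/\alpha}$.

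The choice between one long run and many short ones is an old topic (see Whitt, 1991), and here it changes the rate. Consider the matched queue, for which $g_N=q_N/(2L)$ when $N$ is large. Average the indicator of the empty state over times $k,\dots,N$ of a single run, with any deterministic burn-in $k$. At least half of these times lie in $[N/2,N]$. By (2.10), all covariances are nonnegative, and those between two such times are at least $Ng_N/8$. The variance of the average is therefore at least $Ng_N/32\asymp N^{1-\alpha}$.

For $\alpha=3/2$, one long run thus has worst-case mean squared error at least of order $N^{-1/2}$. The same budget split into short runs achieves $N^{-2/3}$.

## 5. Is There More Happiness to Find?

Theorem 4 is a worst-case statement about procedures that only simulate. It leaves room for large gains on a particular chain, and for control variates that use the target density or its gradient. It also does not address whether (1.2) itself can be improved.

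Three questions remain. First, our extremal queues are not reversible, and Section 4.1 shows that reversibility can change the worst-case asymptotic variance. We do not know what replaces $V$ for reversible chains and a general $F$. Second, when $V<\infty$, we have determined the order of $\mathcal U_N$ only for large $N$, so the price of unbiasedness at small budgets is open. Third, the bound $2V$ holds for all $[0,1]$-valued test functions and can be estimated from meeting times alone. It would be useful to learn whether minimizing it is a good way to tune a sampler in practice.
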